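\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\cT}{\mathcal T}\newcommand{\cP}{\mathcal P}\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}\newcommand{\cM}{\mathcal M}\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Simultaneous Confidence Bands for Fixed Effects Partially Linear Panel Models with a Persistent Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
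We determine the limit law of the maximal deviation of the profile least-squares estimator in a partially linear panel model with fixed effects. The covariate in the nonparametric part moves by a distance of order $\delta$ within an individual, and $\delta$ may decrease almost as fast as $n^{-1/2}$. With bandwidth $h$, the limit is Gumbel if and only if $\delta^2/\{h\log(1/h)\}\to\infty$. At the threshold the Gumbel variable acquires a random shift, and below it the limit is the supremum of a Gaussian process. Even for fixed $\delta$, the normalization previously stated for this estimator is incorrect, and we give the correct one. A cluster wild bootstrap band is shown to have asymptotically exact coverage in all three regimes. When $\delta=n^{-d}$ with $1/10<d<1/2$, its width attains the optimal order $(n\delta^2)^{-1/2}$.
\end{abstract}

\noindent{\footnotesize{\it MSC:} 62G08; 62G15; 62G20; 60G70}

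\section{Introduction}

Semiparametric panel models combine a flexible regression function with unobserved individual effects. Baltagi and Li (2002) estimated such models by series methods, Su and Ullah (2006) by profile least squares, and Henderson, Carroll and Li (2008) by an iterative kernel method. We study
\begin{equation}\label{model}
Y_{it}=X_{it}^{\top}\beta+g(Z_{it})+\alpha_i+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
where $Z_{it}\in[0,1]$, $T\ge2$ is fixed and $n\to\infty$. The effects $\alpha_i$ sum to zero and may depend on the covariates in any way.

Simultaneous confidence bands for kernel estimators go back to Bickel and Rosenblatt (1973); see also Fan and Zhang (2000). Li, Peng and Tong (2013) introduced them for nonparametric fixed effects panels. The work closest to ours is Yang, Yang and Li (2017), referred to below as YYL. Their Theorem 2 states a Gumbel law for the maximal deviation of the Su--Ullah estimator in \eqref{model}, for $h=n^{-\rho}$ with $1/5\le\rho<1/3$. They also propose a bootstrap band, without a proof of validity. Recently Korolev (2026) studied cluster-robust spline bands for this model by simulation. General Gaussian and bootstrap approximations for maxima are available (Chernozhukov, Chetverikov and Kato, 2014, 2017; Chernozhukov, Chetverikov, Kato and Koike, 2026). To use them one needs a linear representation of the estimator, and finding it is the main difficulty here.

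Information about the shape of $g$ comes only from the movement of $Z_{it}$ within individuals, and covariates such as income or firm size move little in a short panel. The consequences of small within variation are known for linear and random coefficient models (Hahn, Ham and Moon, 2011; Graham and Powell, 2012). For discrete effects on a network, Jochmans and Weidner (2019) related precision to a graph Laplacian. We know of no corresponding theory for the uniform error of $\hat g$.

Let $\delta=\delta_n\le1$ be the size of the within movements. We obtain three results.
\begin{enumerate}
\item One formula describes the maximal deviation at every level of persistence that we allow (Theorem \ref{t2}). It gives a Gumbel limit exactly when $\delta^2\gg h\log(1/h)$, and two other limits otherwise (Theorem \ref{t3}).
\item For fixed $\delta$ and errors with $q$ moments, the Gumbel law holds for $1/5<\rho<1-2/q$. Its constants involve an equivalent kernel $K_T$ that differs from the smoothing kernel. As a consequence, Theorem 2 of YYL is false as stated (Corollary \ref{c1}).
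\item A cluster wild bootstrap band is asymptotically exact in all regimes (Theorem \ref{t4}). Under strong persistence no valid band has smaller order of width (Theorem \ref{t5}).
\end{enumerate}

Section 2 presents the estimator and the limit theorems, and Section 3 the bootstrap. Section 4 works out an example in closed form. Proofs are in the Appendix.

\section{Estimation procedure and asymptotic properties}

\subsection{Estimation procedure}

Put $N=nT$ and $\tau=(T-1)/T$. Observations are stacked into vectors in $\mathbb R^N$, indexed by $j=(i,t)$. Write $\ip uv=N^{-1}\sum_ju_jv_j$, $\|v\|_r=(N^{-1}\sum_j|v_j|^r)^{1/r}$ and $\|v\|=\|v\|_2$. A function $u$ on $[0,1]$ is identified with the vector $(u(Z_j))_j$, and its Lebesgue norm is written $\|u\|_{L^2}$. Operations on the matrix $X$ act column by column. Let $H$ replace each entry by the time average for its individual, and put $W=I-H$ and $\tilde v=Wv$.

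Let $\ip{m_z}{v}$ be the local linear fit at $z$ to the responses $v$, with kernel $K_h=K(\cdot/h)/h$, and let $(Mv)_j=\ip{m_{Z_j}}v$. Let the columns of $D$ be a basis of $\{v:Hv=v,\ \ip v1=0\}$. Define
\[
B=(I-M)^\top(I-M),\qquad R=D(D^\top BD)^{-1}D^\top,\qquad Q=I-BR .
\]
The procedure of Su and Ullah (2006), which YYL use, minimizes $\|(I-M)(Y-X\beta-Da)\|$ over $(\beta,a)$ and then smooths $Y-X\hat\beta-D\hat a$. This gives
\begin{equation}\label{est}
\hat\beta=(X^\top QBX)^{-1}X^\top QBY,\qquad \hat g(z)=\ip{w_z}{Y-X\hat\beta},\qquad w_z=Qm_z .
\end{equation}
Thus $\hat g(z)=\ip{\omega_z}{Y}$ for weights $\omega_z$ computed from the covariates.

\subsection{Asymptotic properties}

The law of the data may change with $n$, but the positive constants $c,C,\epsilon$ below may not. Let $f_t$ be the density of $Z_{it}$ and $f_{tt'}$ that of $(Z_{it},Z_{it'})$. Put
\[
f=\frac1T\sum_tf_t,\qquad p=\frac1{T(T-1)}\sum_{t\ne t'}f_{tt'},\qquad s^2(z)=\sum_tf_t(z)E(\tilde V_{it}^2\mid Z_{it}=z).
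\]

\begin{itemize}
\item[(C1)] The individual records $(X_i,Z_i,V_i)$ are i.i.d. For some $q>2$, $E(V_i\mid X_i,Z_i)=0$, $E(|V_i|^q\mid X_i,Z_i)\le C$ and $E(V_iV_i^\top\mid X_i,Z_i)\ge cI$.
\item[(C2)] $f\ge c$, and $f$ and $s^2$ are $C$-Lipschitz on $[0,1]$.
\item[(C3)] For some $\delta=\delta_n\in(0,1]$, $p$ is $C\delta^{-2}$-Lipschitz on $[0,1]^2$ and
\[
c\delta^{-1}1\{|x-y|\le\delta\}\le p(x,y)\le C\delta^{-1}1\{|x-y|\le C\delta\}.
\]
\item[(C4)] $|g|,|g''|\le C$ and $E|X_{it}|\le C$. Also $X_{it}=\chi(Z_{it})+U_{it}$, where $\chi$ is $C\delta^{-1}$-Lipschitz, $\int\chi f=0$, $E|\tilde U_{it}|^q\le C$, and $E\sum_t\tilde U_{it}\psi(Z_{it})=0$ for all bounded $\psi$. The matrix $\Phi=T^{-1}E\sum_t\tilde U_{it}\tilde U_{it}^\top$ satisfies $\Phi\ge cI$.
\item[(C5)] $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.
\item[(C6)] $\min\{\delta/h,\ n\delta^2,\ n^{1-2/q}h\}\ge n^{\epsilon}$ and $nh^5(1+h/\delta^2)\log n\to0$.
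\end{itemize}

\begin{remark}
The errors may be heteroscedastic and serially correlated. A fixed design whose pair density is Lipschitz and positive on the diagonal satisfies (C3) with constant $\delta$. YYL impose nothing on the joint law of $Z_{i1},\dots,Z_{iT}$, but some condition is needed, since $g$ is not identified if they are all equal. In (C4), $\chi$ is the population within regression of $X$ on $Z$. For fixed $\delta$, the last part of (C6) is the undersmoothing condition of YYL. Unlike them, we require Lipschitz continuity in (C2) and (C5), and we tie the bandwidth to the number of moments.
\end{remark}

Two objects govern the limit. The first is the \emph{equivalent kernel} $K_T$. If $k$ is the Fourier transform of $K$, then $K_T$ has Fourier transform
\begin{equation}\label{KT}
\frac{(T-1)k}{T-1+(1-k)^2},\qquad\text{that is,}\qquad K_T=\tau K+T^{-1}(2K-K*K)*K_T .
\end{equation}
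Define
\[
\Sigma(z)=\frac{\|K_T\|_{L^2}^2\,s^2(z)}{(T-1)^2f^2(z)},\qquad a_n=(-2\log h)^{1/2},\qquad d_n=a_n+\frac1{a_n}\log\frac{\|K_T'\|_{L^2}}{2\pi\|K_T\|_{L^2}} .
\]

The second is the Green function of the Markov chain that steps from one covariate value of an individual to another. Let
\[
\cP v(x)=\frac1{f(x)}\int p(x,y)v(y)\,dy,\qquad \cL=I-\cP,\qquad u_z(x)=\frac{p(x,z)}{f(x)f(z)} .
\]
Let $\gamma_z$ be the unique solution of $\cL\gamma_z=u_z-1$ with $\int\gamma_zf=0$ (Lemma \ref{green}). Put
\begin{equation}\label{zeta}
\zeta_i(z)=\frac\delta T\sum_t\big\{\tau^{-1}\gamma_z(Z_{it})-\chi(z)^\top\Phi^{-1}\tilde U_{it}\big\}\tilde V_{it},
\end{equation}
and let $\Xi_n$ be the centred Gaussian process with the covariance of $\zeta_1/\Sigma^{1/2}$. By Lemma \ref{gauss}, $(\Xi_n)$ is tight in $C[0,1]$, and $\Var\Xi_n(z)\ge c$ for all $z$ when $\delta$ is small. Finally, set
\[
\sigma_n=\sqrt h/\delta,\qquad\theta_n=a_n\sigma_n,\qquad \cT_n=\sup_{z\in[0,1]}\{nh/\Sigma(z)\}^{1/2}|\hat g(z)-g(z)| .
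\]

\begin{theorem}\label{t1}
Under (C1)--(C6), $\hat\beta-\beta=O_p(n^{-1/2})$, and for each $z\in(0,1)$,
\[
\frac{\sqrt{nh}\,\{\hat g(z)-g(z)\}}{[\Sigma(z)\{1+\sigma_n^2\Var\Xi_n(z)\}]^{1/2}}\Rightarrow N(0,1).
\]
\end{theorem}

Let $\cG$ be independent of the Gaussian processes, with $\Pr(\cG\le u)=\exp(-2e^{-u})$. Our main result is the following.

\begin{theorem}\label{t2}
Under (C1)--(C6),
\[
\sup_{u\in\mathbb R}\left|\Pr\{a_n(\cT_n-d_n)\le u\}-\Pr\Big\{\cG+\log\int_0^1\cosh\big(\theta_n\Xi_n(z)\big)\,dz\le u\Big\}\right|\to0 .
\]
\end{theorem}

\begin{theorem}\label{t3}
Assume (C1)--(C6).
\begin{itemize}
\item[(i)] If $\theta_n\to0$, then $a_n(\cT_n-d_n)\Rightarrow\cG$.
\item[(ii)] If $\theta_n\to\theta\in(0,\infty)$ and $\Xi_n\Rightarrow\Xi$, then $a_n(\cT_n-d_n)\Rightarrow\cG+\log\int_0^1\cosh(\theta\Xi)$.
\item[(iii)] If $\theta_n\to\infty$ and $\Xi_n\Rightarrow\Xi$, then $(\cT_n-d_n)/\sigma_n\Rightarrow\sup_{[0,1]}|\Xi|$.
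\item[(iv)] There are constants $A_n>0$ and $A_n'$ such that $A_n(\cT_n-A_n')$ has a Gumbel limit if and only if $\delta^2/\{h\log(1/h)\}\to\infty$.
\end{itemize}
\end{theorem}

At the threshold in (ii) we have $\sigma_n\to0$. Persistence then leaves every pointwise limit unchanged, and yet it changes the law of the maximum.

\subsection{Simultaneous confidence band for the nonparametric function}

Let $u_\alpha$ be the $1-\alpha$ quantile of $\cG$. By Theorem \ref{t3}, the coverage of
\begin{equation}\label{band}
\hat g(z)\pm(d_n+u_\alpha/a_n)\{\Sigma(z)/(nh)\}^{1/2},\qquad z\in[0,1],
\end{equation}
tends to $1-\alpha$ in case (i). It tends to $E\big[(1-\alpha)^{\int\cosh(\theta\Xi)}\big]<1-\alpha$ in case (ii), and to zero in case (iii).

The proof in YYL replaces $\ip{w_z}V$ by $\ip{m_z}{\tilde V}$, which leads to the variance
\[
\Sigma_g(z)=\|K\|_{L^2}^2s^2(z)/\{Tf(z)\}^2 .
\]
For fixed $T$, the error of that replacement is as large as the leading term.

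\begin{corollary}\label{c1}
Assume (C1)--(C6), and let $K$ be unimodal. Then $\Sigma/\Sigma_g$ is a constant $\varrho_T$ with $1<\varrho_T\le\tau^{-2}$. If $\theta_n\to0$, then for every centring $d_n'=a_n+O(1)$,
\[
a_n\Big[\sup_z\{nh/\Sigma_g(z)\}^{1/2}|\hat g(z)-g(z)|-d_n'\Big]\to+\infty\quad\text{in probability}.
\]
\end{corollary}

\begin{remark}
The corollary applies to i.i.d.\ uniform covariates, normal errors and the Epanechnikov kernel, for which the assumptions of YYL hold. The bias term that they subtract is negligible under (C6). Their printed variance has $\sum_tf_t$ in one place where their proof gives $f_t$. Read literally, it equals $T\Sigma_g$ in this example. Since $\varrho_T\le9/4<T$ for $T\ge3$, the statistic then tends to $-\infty$. So their theorem fails on either reading.
\end{remark}

\section{The Bootstrap method}

The band \eqref{band} requires $\Sigma$, and it is valid in only one regime. The following band requires no estimate of $\delta$, $\Sigma$ or $\Xi_n$. It is a Gaussian multiplier band in the sense of Chernozhukov et al.\ (2014), with one multiplier per individual. YYL draw one per observation.

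\begin{itemize}
\item[(1)] Compute $\hat V=W(Y-X\hat\beta-\hat g)$ and $\hat\psi_i(z)=N^{-1}\sum_t\omega_{z,it}\hat V_{it}$. Put $\se(z)^2=\sum_i\hat\psi_i(z)^2$.
\item[(2)] Draw independent standard normal $G_1,\dots,G_n$ and form $\cT^*=\sup_z|\sum_iG_i\hat\psi_i(z)|/\se(z)$.
\item[(3)] Let $\hat c_\alpha$ be the $1-\alpha$ quantile of $\cT^*$ given the data.
\end{itemize}

\begin{theorem}\label{t4}
Under (C1)--(C6), for each $\alpha\in(0,1)$,
\[
\Pr\{|\hat g(z)-g(z)|\le\hat c_\alpha\se(z)\text{ for all }z\in[0,1]\}\to1-\alpha,
\]
and
\[
\sup_z\hat c_\alpha\se(z)=O_p\Big(\sqrt{\frac{\log n}{nh}}+\frac1{\delta\sqrt n}\Big).
\]
\end{theorem}

The theorem holds along every sequence of models satisfying the conditions with given constants, so it is uniform over such models. The second term in the width cannot be avoided by any method.

\begin{theorem}\label{t5}
Assume (C1)--(C3) and $n\delta^2\ge1$. Let the $V_{it}$ be i.i.d.\ $N(0,1)$ and independent of the covariates. Suppose a band covers $g$ with probability at least $1-\alpha$ for every linear $g$ with $|g|\le1$ and all fixed effects. Then for $0<b\le1$, when $g$ and the fixed effects are zero, its maximal width is at least $b/(2\delta\sqrt n)$ with probability at least $1-2\alpha-Cb$.
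\end{theorem}

For instance, let $q\ge4$ and $\delta=n^{-d}$. If $1/10<d<1/2$, take $h=n^{-\rho}$ with
\[
\max\{d,(1+2d)/6\}<\rho<\min\{2d,1/2\}.
\]
Then (C6) holds and the width is $O_p(n^{d-1/2})$, which matches Theorem \ref{t5}. If $0\le d\le1/10$, the choice $h=(n\log^2n)^{-1/5}$ gives the usual order $n^{-2/5}$ up to a logarithmic factor. At $d=1/2$, Theorem \ref{t5} shows that no band of level above $1/2$ can shrink.

\section{An example}

We report no simulations, and give instead a design in which all three limits are explicit. Let $Z_i^0$ be uniform on $[0,1]$ and $E_{it}$ uniform on $[-1,1]$, all independent. Let $Z_{it}$ be $Z_i^0+\delta E_{it}$, reflected into $[0,1]$. Let the $X_{it}$ be i.i.d., bounded and nondegenerate, and the $V_{it}$ i.i.d.\ $N(0,1)$, with $X$, $Z$ and $V$ independent.

Then $f=1$, $\chi=0$ and $\Sigma=\|K_T\|_{L^2}^2/(T-1)$. The density $p$ is a reflected triangular kernel of half-width $2\delta$, so (C1)--(C4) hold. The operator $\cP$ has eigenfunctions $\cos(j\pi z)$ and eigenvalues $b_j=\{\sin(j\pi\delta)/(j\pi\delta)\}^2$. Hence
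\[
E\,\Xi_n(z)\Xi_n(z')=\frac2{\|K_T\|_{L^2}^2}\sum_{j\ge1}\frac{\delta^2b_j^2}{1-b_j}\cos(j\pi z)\cos(j\pi z').
\]
The coefficient $\delta^2b_j^2/(1-b_j)$ is at most $Cj^{-2}$ and tends to $3/(j\pi)^2$ as $\delta\to0$. Therefore Theorem \ref{t3}(ii) and (iii) hold with
\[
\Xi(z)=\frac{\sqrt3}{\|K_T\|_{L^2}}\Big\{\mathbb B(z)-\int_0^1\mathbb B\Big\},
\]
where $\mathbb B$ is a standard Brownian motion.

\section{Appendix: proofs of the main results}

From now on $c$ and $C$ may change from line to line, $n$ is large, and ``w.h.p.'' means with probability tending to one. Put
\begin{gather*}
\ell=\log n,\qquad\eta=\{\ell/(nh)\}^{1/2},\qquad\varepsilon_n=h/\delta+\ell\eta+\delta^{-1}(\ell/n)^{1/2},\\
\Lambda=h^{-1/2}+\delta^{-1},\qquad\lambda=\sqrt h\Lambda=1+\sigma_n .
\end{gather*}
By (C6),
\begin{equation}\label{rates}
\varepsilon_n+n(nh)^{-q/2}\le n^{-c},\qquad (nh^5\ell)^{1/2}+(n\ell)^{1/2}h^2\varepsilon_n\to0 .
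\end{equation}
Let $\cZ$ be the grid of mesh $n^{-10}$ in $[0,1]$. Let $S=I-B=M+M^\top-M^\top M$, so that $S1=1$.

We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986). An average of $n$ i.i.d.\ centred elements, with norms at most $b$ and second moments at most $v^2$, has norm at most $C\{v(\ell/n)^{1/2}+b\ell/n\}$ outside an event of probability $n^{-C'}$, for any prescribed $C'$. The bound therefore holds simultaneously for polynomially many averages. By discretization it also holds for families that are $n^C$-Lipschitz in a parameter in $[0,1]$.

\begin{lemma}\label{clt}
Let $\xi_1,\dots,\xi_n$ be independent centred vectors of dimension at most $n^C$. Suppose that $\sum_iE\max_j|\xi_{ij}|^q\le n^{-c}$, and that $\Gamma=\sum_iE\xi_i\xi_i^\top$ has bounded diagonal.
\begin{itemize}
\item[(a)] $\max_{j,k}|\sum_i\xi_{ij}\xi_{ik}-\Gamma_{jk}|=O_p(n^{-c})$.
\item[(b)] If $\max_j\Gamma_{jj}\le n^{-c}$, then $\max_j|\sum_i\xi_{ij}|=O_p(n^{-c})$.
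\item[(c)] Let $G$ be centred Gaussian, with variances at least $c$ and covariances within $n^{-c}$ of $\Gamma$. Then $\sum_i\xi_i$, $N(0,\Gamma)$ and $G$ give the same probability to each rectangle, up to a uniform $o(1)$. Moreover $\sup_x\Pr(|\max_j|G_j|-x|\le t)\le Ct\sqrt\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $\xi_i$ to zero if $\max_j|\xi_{ij}|>b:=n^{-c/(2q)}$. With probability at least $1-n^{-c/2}$ nothing changes, and the summed first and second moments change by at most $n^{-c/2}$. The scalar Bernstein inequality gives (a) and (b). For (c) we use three results in Chernozhukov et al.\ (2017). Their Proposition 2.1 bounds the error of the Gaussian approximation to the truncated and recentred sum by $C(b^2\ell^7)^{1/6}$. The Gaussian comparison in their Remark 4.1 bounds the effect of an entrywise covariance error $\Delta$ by $C\Delta^{1/3}\ell^{2/3}$. Nazarov's inequality, their Lemma A.1, bounds the effect of moving the faces of a rectangle by $t$ by $Ct\sqrt\ell$.
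\end{proof}

\subsection{Stability of the profile equations}

We have $m_z(x)=K_h(x-z)\{A_0(z)+A_1(z)(x-z)/h\}$, where $(A_0,A_1)$ is the first row of the inverse of the $2\times2$ matrix of scaled local sample moments. Define $\mu_z(x)$ in the same way from the expected moment matrix, which is uniformly positive definite on $[0,1]$. Then $\int\mu_zf=1$, and $\mu_z(x)=K_h(x-z)\{1+O(h)\}/f(z)$ for $z\in[h,1-h]$.

Fix a small $\vartheta>0$, to be chosen in Lemma \ref{coer}. By Bernstein's inequality the following hold w.h.p., with $C$ independent of $\vartheta$, and we work on this event. Each interval of length $l\ge\vartheta h/2$ contains at most $CNl$ design points. The functions $m_z(x)$ and $\mu_z(x)$ are bounded by $C/h$, are $Ch^{-2}$-Lipschitz in $(x,z)$, and differ by at most $C\eta/h$.

Call a matrix $A$ \emph{local} if $|A_{jk}|\le C(Nh)^{-1}1\{|Z_j-Z_k|\le2h\}$. The matrices $M$, $M^\top$ and $S$ are local. A local matrix has bounded absolute row and column sums. It is therefore bounded in each $\|\cdot\|_r$, and $\|Av\|_\infty\le Ch^{-1/2}\|v\|$. Suppose also that $A1=b1$ for a scalar $b$, and let $u$ belong to the Sobolev space $H^1[0,1]$. Applying Cauchy--Schwarz to $u(Z_k)-u(Z_j)=\int_{Z_j}^{Z_k}u'$ gives
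\begin{equation}\label{loc}
\begin{aligned}
\|Au-bu\|&\le Ch\|u'\|_{L^2},&\qquad\|Au-bu\|_\infty&\le C\sqrt h\|u'\|_{L^2},\\
&&\|Wu\|_\infty&\le C\sqrt\delta\|u'\|_{L^2}.
\end{aligned}
\end{equation}
The last bound uses $|Z_{it}-Z_{it'}|\le C\delta$. Define the seminorm
\[
[v]=\inf_{u\in H^1}\big(\|v-u\|+\delta\|u'\|_{L^2}\big).
\]

\begin{lemma}\label{coer}
W.h.p., $[a]\le C\|(I-M)a\|$ for all $a$ with $Wa=0$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $\lceil2/\delta\rceil$ equal cells, and each cell into equal bins of width between $\vartheta h/2$ and $\vartheta h$. We first show that w.h.p.
\begin{equation}\label{step}
[v]\le C\|Wv\|\quad\text{for all functions $v$ that are constant on bins,}
\end{equation}
with $C$ independent of $\vartheta$. We treat the within pairs as randomly sampled edges of a graph, as in spectral sparsification (Spielman and Srivastava, 2011).

For a union $J$ of two adjacent cells, let $v_J$ be the Lebesgue mean of $v$ on $J$, and put
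\[
q_J(v)=\sum_i\sum_{t\ne t'}1\{Z_{it},Z_{it'}\in J\}\{v(Z_{it})-v(Z_{it'})\}^2 .
\]
Since $2\delta/3\le|J|\le\delta$, (C3) gives $Eq_J(v)\ge cn\int_J(v-v_J)^2$. As a form in the bin values, $q_J$ is a sum of independent positive semidefinite matrices of norm at most $C$ that annihilate constants. For such a sum in dimension $m$, if the expectation has least eigenvalue at least $\nu$, the least eigenvalue is below $\nu/2$ with probability at most $me^{-c\nu}$ (Tropp, 2012, Theorem 1.1). Apply this on the orthogonal complement of the constants, with $\nu$ equal to $cn$ times the bin width. W.h.p., $q_J(v)\ge cn\int_J(v-v_J)^2$ for all $J$ and $v$. Summing over $J$,
\[
\sum_J\int_J(v-v_J)^2\le C\|Wv\|^2 .
\]
Let $\bar v$ be the step function with the cell means $c_1,c_2,\dots$ of $v$. The left side is at least a constant times $\|v-\bar v\|_{L^2}^2+\delta\sum_k(c_{k+1}-c_k)^2$. Let $u$ interpolate the $c_k$ linearly between cell midpoints and be constant near the endpoints. By the bound on the number of points in a bin, this last expression is at least $c(\|v-u\|^2+\delta^2\|u'\|_{L^2}^2)$. This proves \eqref{step}.

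Let $(\bar Ma)_j$ be the local linear fit to $a$ at the midpoint of the bin containing $Z_j$. The matrix $(M-\bar M)/\vartheta$ is local and annihilates constants. So \eqref{loc} and $h\le\delta$ give $\|(M-\bar M)a\|\le C\vartheta[a]$. If $Wa=0$, then by \eqref{step},
\[
[a]\le\|a-\bar Ma\|+C\|W(\bar Ma-a)\|\le C\|(I-M)a\|+C\vartheta[a].
\]
Choose $\vartheta$ with $C\vartheta\le1/2$.
\end{proof}

For $r\in\mathbb R^N$ put $F_r(x)=N^{-1}\sum_jr_j1\{Z_j>x\}$ and
\begin{equation}\label{star}
\|r\|_*=\|r\|+\delta^{-1}\|F_r\|_{L^2}\le\|r\|+\delta^{-1}\|r\|_1 .
\end{equation}
If $\ip r1=0$, then $\ip ru=\int F_ru'$, and hence $|\ip rv|\le\|r\|_*[v]$ for all $v$. In particular $[v]=0$ only for constant $v$, so $D^\top BD$ is invertible by Lemma \ref{coer}. The definition of $Q$ and $B1=0$ give
\begin{equation}\label{Q}
Q1=1,\qquad QW=W,\qquad QBH=0,\qquad D^\top Q=0 .
\end{equation}
Since $\int F_{By}u'=\ip{(I-M)y}{(I-M)u}$, \eqref{loc} also gives
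\begin{equation}\label{By}
\|F_{By}\|_{L^2}\le Ch\|(I-M)y\|,\qquad\|By\|_*\le C\|(I-M)y\| .
\end{equation}

\begin{lemma}\label{stab}
W.h.p., every $r$ with $\ip r1=0$ satisfies $Qr=WQr$ and
\[
\|Qr\|+\|(I-M)Rr\|\le C\|r\|_*,\qquad\|Qr\|_\infty\le2\|r\|_\infty+Ch^{-1/2}\|r\|_* .
\]
\end{lemma}

\begin{proof}
Let $a=Rr$. Then $Wa=0$, and $RBR=R$ gives $\|(I-M)a\|^2=\ip ra\le\|r\|_*[a]$. By Lemma \ref{coer}, $[a]+\|(I-M)a\|\le C\|r\|_*$. As $Qr=r-Ba$, the first bound follows. The vector $Qr$ is orthogonal to $1$ and to the columns of $D$, so $Qr=WQr=Wr+WSa$. For $u\in H^1$ write
\[
WSa=WS(a-u)+W(Su-u)+Wu .
\]
By \eqref{loc} and locality of $S$, $\|WSa\|_\infty\le Ch^{-1/2}[a]$.
\end{proof}

Call $y\in\mathbb R^N$ \emph{centred} if each block $y_i$ is the same nonrandom function of $(X_i,Z_i)$, and $E\sum_ty_{it}\psi(Z_{it})=0$ for all bounded $\psi$.

\begin{lemma}\label{cent}
If $y$ is centred and $E|y_i|^2\le C$, then $\|Sy\|_*=O_p(\varepsilon_n)$ and $\ip{By}g=O_p(h^2\varepsilon_n)$. These bounds are uniform over any $n^C$ such vectors with $|y_i|\le Ch^{-1/2}$.
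\end{lemma}

\begin{proof}
For each average below, use Markov's or Chebyshev's inequality in the first case and Bernstein's inequality in the second. First, $\|y\|=O_p(1)$ and $\|F_y\|_{L^2}=O_p((\ell/n)^{1/2})$. Up to errors of norm $C\eta\|y\|$, the vectors $My$ and $M^\top y$ are the functions
\[
x\mapsto N^{-1}\sum_j\mu_x(Z_j)y_j,\qquad x\mapsto N^{-1}\sum_j\mu_{Z_j}(x)y_j .
\]
The Hilbert norm $(\|u\|_{L^2}^2+h^2\|u'\|_{L^2}^2)^{1/2}$ dominates $c\|u\|$, by the Sobolev inequality on intervals of length $h$. In that norm, each of the two functions is an average of i.i.d.\ mean-zero elements of size at most $Ch^{-1/2}|y_i|$. Hence $\|My\|+\|M^\top y\|=O_p(\eta)$, and so $\|Sy\|=O_p(\eta)$. Since $F_{Sy}=F_y-F_{By}$, the first claim follows from \eqref{By}.

Local linear smoothing reproduces linear functions. Thus $(I-M)g$ is the function
\[
x\mapsto-\ip{m_x}{g-g(x)-g'(x)(\cdot-x)} .
\]
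It is bounded by $Ch^2$. By Bernstein's inequality it is uniformly within $Ch^2\eta$ of a nonrandom function $g_0$ with $|g_0|\le Ch^2$. Therefore $\ip{By}g=\ip{y-My}{(I-M)g}=\ip y{g_0}+O_p(h^2\eta)=O_p(h^2\eta)$.
\end{proof}

\subsection{The weights of the estimator}

On $L^2(f)$ let $\cM v(x)=\int\mu_xvf$ and $\cS=\cM+\cM^*-\cM^*\cM$. Put $I_n=[h\ell^2,1-h\ell^2]$ and $K_{T,h}=K_T(\cdot/h)/h$.

\begin{lemma}\label{kappa}
The equation $\kappa_z=\tau\mu_z+T^{-1}\cS\kappa_z$ has a unique solution, and $\int\kappa_zf=1$. The solution is $Ch^{-2}$-Lipschitz, and
\[
|\kappa_z(x)|\le Ch^{-1}e^{-c|x-z|/h},\qquad\|\kappa_z\|_{L^2}\ge ch^{-1/2},\qquad\|\kappa_z-\kappa_{z'}\|_{L^2}\le Ch^{-3/2}|z-z'| .
\]
Both $K_T$ and $K_T'$ are bounded and decay exponentially. For $z\in I_n$,
\[
\|\kappa_z-K_{T,h}(\cdot-z)/f(z)\|_{L^2}\le C\ell\sqrt h .
\]
\end{lemma}

\begin{proof}
The operator $\mathcal A=I-\cS/T=\tau I+(I-\cM)^*(I-\cM)/T$ is self-adjoint, has spectrum in some interval $[\tau,C_0]$, and satisfies $\mathcal A1=\tau1$. Hence $\kappa_z=\tau\mathcal A^{-1}\mu_z$ has the stated integral, and it inherits the two $L^2$ bounds from $\mu_z$.

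For the decay we use polynomial approximation of the inverse, as in Demko, Moss and Smith (1984). In the series $\mathcal A^{-1}\mu_z=C_0^{-1}\sum_j(I-\mathcal A/C_0)^j\mu_z$, term $j$ is supported within $(2j+1)h$ of $z$ and has norm at most $Ch^{-1/2}(1-\tau/C_0)^j$. So the $L^2$ norm of $\kappa_z$ beyond distance $l$ from $z$ is at most $Ch^{-1/2}e^{-cl/h}$. The kernel of $\cS$ is bounded by $C/h$, is $Ch^{-2}$-Lipschitz, and has range $2h$. The defining equation now gives the pointwise and Lipschitz bounds. The same argument on $\mathbb R$ applies to \eqref{KT}.

Let $z\in I_n$ and $\kappa^0=K_{T,h}(\cdot-z)/f(z)$. Away from the boundary, $\cM$ and $\cM^*$ have Lebesgue kernels $K_h(x-y)\{1+O(h)\}$. By \eqref{KT}, $\mathcal A\kappa^0-\tau\mu_z$ is $O(1)$ within distance $h\ell^2/2$ of $z$. It is $O(n^{-10})$ elsewhere, by exponential decay. Applying $\mathcal A^{-1}$ gives the last claim.
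\end{proof}

Write $\cE(v)=\int v(\cL v)f=\frac12\iint p(x,y)\{v(x)-v(y)\}^2\,dx\,dy$. Expanding the time average shows that, for nonrandom $v$ and $\psi$,
\begin{equation}\label{WL}
E\ip{Wv}\psi=\tau\int\psi(\cL v)f .
\end{equation}

\begin{lemma}\label{green}
The function $\gamma_z$ is well defined. It satisfies
\[
|\gamma_z(x)-\gamma_z(y)|\le C|x-y|/\delta^2,\qquad\cE(\gamma_z-\gamma_{z'})\le C|z-z'|/\delta^2 .
\]
If $\delta$ is small enough, then $\cE(\gamma_z)\ge c/\delta^2$ for all $z$.
\end{lemma}

\begin{proof}
By (C3) and a chain of boundedly many overlapping intervals of length $\delta$,
\begin{equation}\label{poin}
\int_J(v-v_J)^2\le C\cE(v)\quad\text{for every interval $J\subset[0,1]$ with $\delta\le|J|\le C\delta$.}
\end{equation}
Continuing the chain across $[0,1]$ shows that $\cL$ is invertible on $\{v:\int vf=0\}$. The version $\gamma_z=u_z-1+\cP\gamma_z$ is continuous. It is symmetric in $z$ and $x$, because
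\[
\gamma_z(x)=u_z(x)-1+\int(u_x-1)\{\cL^{-1}(u_z-1)\}f .
\]

For the first bound it therefore suffices to show that $v=\gamma_x-\gamma_y$ satisfies $\sup|v|\le Cb$, where $b=|x-y|/\delta^2$ and $|x-y|\le\delta$. The function $\psi=\cL v=u_x-u_y$ is bounded by $Cb$, has $\int\psi f=0$, and vanishes outside a closed interval $J_0$ of length at most $C\delta$. Let $J$ be the $C\delta$-neighbourhood of $J_0$ in $[0,1]$. By \eqref{poin},
\[
\cE(v)=\int\psi(v-v_J)f\le Cb\sqrt\delta\,\cE(v)^{1/2},
\]
so $\cE(v)\le Cb^2\delta$. On $J_0$,
\[
|v-v_J|\le|\psi|+|\cP(v-v_J)|\le Cb+C\delta^{-1/2}\cE(v)^{1/2}\le Cb .
\]
Off $J_0$ we have $v=\cP v$. If an extremum is attained there, $v$ is constant within distance $\delta$ of that point, and repeating this step leads into $J_0$. So both extrema are attained in $J_0$. As $\int vf=0$, we get $\sup|v|\le Cb$.

Next, $\cE(\gamma_z-\gamma_{z'})=\int(u_z-u_{z'})(\gamma_z-\gamma_{z'})f\le2\sup|\gamma_z-\gamma_{z'}|$, which gives the second bound. Finally take $v=|\cdot-z|$. Then $\cE(v)\le C\delta^2$, and by Cauchy--Schwarz,
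\[
\{\cE(\gamma_z)\cE(v)\}^{1/2}\ge\Big|\int(u_z-1)vf\Big|\ge c-C\delta .\qedhere
\]
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{weights}
Let $\phi_z=(\kappa_z+\gamma_z)/\tau$. Then $w_z=1+W\phi_z+e_z$ with $e_z=We_z$. Uniformly in $z\in\cZ$,
\[
\|e_z\|=O_p(\varepsilon_n\Lambda),\qquad\|e_z\|_\infty=O_p(h^{-1/2}\Lambda),\qquad\ip{w_z}g-g(z)=O_p(h^2+h^2\varepsilon_n\Lambda).
\]
\end{lemma}

\begin{proof}
Put $r_z=m_z-1-W\phi_z-BH\phi_z$. Then $\ip{r_z}1=0$, and $e_z=Qr_z$ by \eqref{Q}. Let
\[
y_z=W\phi_z-\tau\cL\phi_z,\qquad\text{where}\quad\tau\cL\phi_z=\kappa_z-\cP\kappa_z+u_z-1 .
\]
This vector is centred by \eqref{WL}. Lemma \ref{green} gives $\|W\gamma_z\|_\infty\le C/\delta$. Together with Lemma \ref{kappa}, this shows that the vectors $y_z/\Lambda$ satisfy the uniform hypotheses of Lemma \ref{cent}. From $W+BH=B+SW$ and the equation for $\kappa_z$ we obtain the exact decomposition
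\begin{equation}\label{dec}
r_z=(m_z-\mu_z)+(\tau^{-1}-1)(S\kappa_z-\cS\kappa_z)+S(\cP\kappa_z-u_z)-\tau^{-1}B\gamma_z-Sy_z .
\end{equation}

We bound each term in $\|\cdot\|_*$. Replace $m$ by $\mu$ and apply Bernstein's inequality to $M\kappa_z$, $M^\top\kappa_z$ and $M^\top\cM\kappa_z$. The summands are $O(h^{-2})$ with variances $O(h^{-3})$, so the first two terms of \eqref{dec} are uniformly $O_p(\eta/h)$. They are also bounded by $Ch^{-1}e^{-c|x-z|/h}$. By \eqref{star}, their norm is $O_p(\ell\eta\Lambda)$.

For the third term, write $\cP\kappa_z-u_z=\int(u_x-u_z)\kappa_z(x)f(x)\,dx$. The function $u_x-u_z$ is bounded by $C|x-z|/\delta^2$ and is supported on two intervals of length $C\delta$. Hence $\|\cP\kappa_z-u_z\|_\infty\le Ch/\delta^2$ and $\|\cP\kappa_z-u_z\|_1\le Ch/\delta$. The third term thus has norm at most $Ch/\delta^2$. So does the fourth, by \eqref{By} and Lemma \ref{green}. The fifth is $O_p(\varepsilon_n\Lambda)$ by Lemma \ref{cent}.

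It follows that $\|r_z\|_*=O_p(\varepsilon_n\Lambda)$, and Lemma \ref{stab} gives $e_z=We_z$ and the bound on $\|e_z\|$. For $\|e_z\|_\infty$, apply Lemma \ref{stab} to $w_z-1=Q(m_z-1)$, and use $\|m_z-1\|_*\le C\Lambda$ and $\|W\phi_z\|_\infty\le C/h$.

For the bias, write $w_z=m_z-BH\phi_z-BRr_z$ and
\[
H\phi_z=\tau^{-1}\gamma_z-y_z+\big\{(\tau^{-1}-1)\kappa_z+\cP\kappa_z-u_z+1\big\}.
\]
We have $|\ip{m_z}g-g(z)|\le Ch^2$ and $|\ip{Bv}g|\le Ch^2\|(I-M)v\|_1$ for every $v$. The term in braces has bounded $\|\cdot\|_1$ norm and contributes $O(h^2)$. The term $\gamma_z$ contributes $O(h^3/\delta^2)$. The terms $y_z$ and $Rr_z$ contribute $O_p(h^2\varepsilon_n\Lambda)$, by Lemmas \ref{cent} and \ref{stab}.
\end{proof}

\begin{lemma}\label{beta}
Let $\check X=QBX$ and $\hat\Phi=N^{-1}\check X^\top X$. Then $\check X=W\check X$, $\|\check X-\tilde U\|=O_p(\varepsilon_n)$ and $\hat\Phi=\Phi+O_p(n^{-c})$. Moreover,
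\[
\hat\beta-\beta=\Phi^{-1}\ip{\tilde U}V+o_p((n\ell)^{-1/2}),\qquad\max_{z\in\cZ}|\ip{w_z}X-\chi(z)|=O_p(n^{-c}\Lambda).
\]
\end{lemma}

\begin{proof}
By \eqref{Q}, $\check X=QB(\chi+\tilde U)=\tilde U+Qr_0$, where $r_0=B\chi-S\tilde U$ and $\ip{r_0}1=0$. The columns of $\tilde U$ are centred, so \eqref{By} and Lemma \ref{cent} give $\|r_0\|_*=O_p(\varepsilon_n)$. Lemma \ref{stab} gives the claims on $\check X$. We have $\tilde X=\tilde U+W\chi$, where $W\chi$ is bounded and $E\ip{\tilde U}{W\chi}=0$. The claim on $\hat\Phi$ follows, since the products involved have $q/2>1$ moments.

Next, $\hat\beta-\beta=\hat\Phi^{-1}\ip{\check X}{g+V}$. By Lemmas \ref{stab} and \ref{cent},
\[
\ip{\check X}g=\ip{B\chi}g+\ip{B\tilde U}g-\ip{BRr_0}g=O_p(h^2\varepsilon_n).
\]
Conditioning on the covariates gives $\ip{\check X-\tilde U}V=O_p(\varepsilon_nn^{-1/2})$. The expansion of $\hat\beta$ now follows from \eqref{rates}.

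Finally,
\[
\ip{w_z}X=\ip1X+\ip{e_z}{\tilde X}+\tau^{-1}\ip{\kappa_z}{\tilde X}+\tau^{-1}\ip{W\gamma_z}{\tilde X}.
\]
The first three terms are uniformly $O_p(1)$, $O_p(\varepsilon_n\Lambda)$ and, by H\"older's inequality, $O_p(h^{-1/q})$. By (C4) and \eqref{WL}, the last has expectation $\int(u_z-1)\chi f=\chi(z)+O(1)$. By Lemma \ref{clt}(b), it deviates from its expectation by $O_p(n^{-c}/\delta)$, uniformly on $\cZ$.
\end{proof}

\subsection{Gaussian approximation}

Let $\Delta_n=\sqrt{nh}(\hat g-g)$. Let $\mathbb B$ be a two-sided Brownian motion independent of $\Xi_n$, and define
\begin{gather*}
\xi_i(z)=\frac{\sqrt h}{T-1}\sum_t\kappa_z(Z_{it})\tilde V_{it},\qquad\psi_i=n^{-1/2}(\xi_i+\sigma_n\zeta_i),\\
\cX_n(z)=\frac{\sqrt h}{T-1}\int_0^1\kappa_zs\,d\mathbb B,\qquad\cY_n=\cX_n+\sigma_n\Sigma^{1/2}\Xi_n,\qquad v_n^2=\Var\cY_n .
\end{gather*}

\begin{lemma}\label{gauss}
(a) $(\Xi_n)$ is tight in $C[0,1]$, and $\Var\Xi_n(z)\ge c$ when $\delta$ is small. Also $c\lambda\le v_n\le C\lambda$ on $[0,1]$.

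(b) The covariances of $\sum_i\psi_i$ and of $\cY_n$ differ by at most $n^{-c}\lambda^2$, and
\[
\max_\cZ\Big|\Delta_n-\sum_i\psi_i\Big|=o_p(\lambda\ell^{-1/2}).
\]

(c) For any nonrandom function $b$ with $c\lambda\le b\le C\lambda$, the Kolmogorov distance between the laws of $\max_\cZ|\Delta_n|/b$ and $\max_\cZ|\cY_n|/b$ tends to zero.
\end{lemma}

\begin{proof}
(a) In \eqref{zeta} we may replace $\gamma_z$ by $W\gamma_z$, and then $\tilde V$ by $V$. Lemma \ref{green}, \eqref{WL} and (C4) give
\[
|\zeta_i(z)|\le C(1+|\tilde U_i|)|V_i|,\qquad E\{\zeta_i(z)-\zeta_i(z')\}^2\le C|z-z'| .
\]
The function $\Sigma$ is Lipschitz and bounded below, so tightness follows from Kolmogorov's criterion. By (C1) and the orthogonality in (C4), $E\zeta_i(z)^2\ge c\delta^2\cE(\gamma_z)$, which is at least $c$ for small $\delta$. By Lemma \ref{kappa}, $c\le\Var\cX_n\le C$. The bounds on $v_n$ follow, because $\sigma_n\ge1$ forces $\delta\le\sqrt h$.

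(b) In $E\xi_i(z)\xi_i(z')$, the terms with equal time indices give exactly the covariance of $\cX_n$. The other terms are $O(h/\delta)$, since $p\le C/\delta$. By H\"older's inequality, $|E\xi_i(z)\zeta_i(z')|\le Ch^{1/2-1/q}$. This proves the first claim.

Since $Hw_z=1$ and the fixed effects sum to zero,
\[
\hat g(z)-g(z)=\{\ip{w_z}g-g(z)\}+\ip{1+e_z}V+\ip{\phi_z}{\tilde V}-\ip{w_z}X^\top(\hat\beta-\beta).
\]
Multiply by $\sqrt{nh}$. The first term becomes $o_p(\lambda\ell^{-1/2})$ by Lemma \ref{weights} and \eqref{rates}, and $\sqrt{nh}\ip1V=O_p(\sqrt h)$. Given the covariates, $\lambda^{-1}\sqrt{nh}\ip{e_z}V$ is a sum of independent mean-zero terms bounded by $O_p((nh)^{-1/2})|V_i|$, with total variance $O_p(\varepsilon_n^2)$. By \eqref{rates} and Lemma \ref{clt}(b), it is uniformly $O_p(n^{-c})$. By Lemma \ref{beta} and $|\chi|\le C/\delta$, the remaining terms equal $\sum_i\psi_i(z)+o_p(\lambda\ell^{-1/2})$.

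(c) We have $|\psi_i(z)|/\lambda\le Cn^{-1/2}(h^{-1/2}+|\tilde U_i|)|V_i|$. So Lemma \ref{clt}(c) applies to $(\psi_i(z)/b(z))_{z\in\cZ}$, and its last inequality absorbs the remainder in (b).
\end{proof}

Nothing is lost by working on $\cZ$. Indeed, $\omega_z=w_z-\check X\hat\Phi^{-1}\ip{w_z}X$ and $\hat g(z)=\ip{\omega_z}{g+V}$. By Lemmas \ref{stab} and \ref{beta},
\begin{equation}\label{grid}
\|\omega_z-\omega_{z'}\|\le O_p(1)\|m_z-m_{z'}\|_*\le O_p(n^3)|z-z'| .
\end{equation}
Hence $\Delta_n$ oscillates by $O_p(n^{-5})$ between neighbouring grid points. By the last inequality in Lemma \ref{clt}(c), such a change has no effect in Kolmogorov distance.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{t1}]
The rate for $\hat\beta$ is in Lemma \ref{beta}. Add $z$ to the grid. Lemmas \ref{gauss}(b) and \ref{clt}(c) give $\Delta_n(z)/v_n(z)\Rightarrow N(0,1)$, and Lemma \ref{kappa} gives $\Var\cX_n(z)=\Sigma(z)+o(1)$.
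\end{proof}

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
By Lemma \ref{gauss}(c) with $b=\lambda\Sigma^{1/2}$, and by \eqref{grid}, we may replace $\cT_n$ by
\[
\cT_n'=\max_\cZ|\Sigma^{-1/2}\cX_n+\sigma_n\Xi_n| .
\]
Let $\cX_n^0(z)=\sqrt h\int_{\mathbb R}K_{T,h}(x-z)\,d\mathbb B(x)/\|K_T\|_{L^2}$. By Lemma \ref{kappa} and (C2), $\Sigma^{-1/2}\cX_n-\cX_n^0$ has standard deviation $O(h\ell)$ on $I_n$. Its maximum modulus on $\cZ\cap I_n$ is therefore $O_p(n^{-c})$. By Lemma \ref{kappa} and Dudley's entropy bound, the suprema of $|\cX_n|$ and $|\cX_n^0|$ over a given interval of length $O(h\ell^2)$ are $O_p(\sqrt{\log\ell})=o_p(a_n)$. This applies in particular to the two components of $[0,1]\setminus I_n$. The oscillations of $\cX_n^0$ and $\sigma_n\Xi_n$ between grid points are $O_p(n^{-1})$.

Take a fixed partition of $[0,1]$ into intervals $J_1,\dots,J_m$. We claim that the $2m$ variables
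\begin{equation}\label{ext}
a_n\Big\{\sup_{J_k\cap I_n}(\pm\cX_n^0)-d_n\Big\}
\end{equation}
converge jointly to independent variables with distribution functions $\exp(-|J_k|e^{-u})$.

We use Theorem 11.1.5 of Leadbetter, Lindgren and Rootz\'en (1983). Consider a standardized stationary Gaussian process whose covariance is $1-\lambda_2t^2/2+o(t^2)$ at zero and $o(1/\log t)$ at infinity. If $L\to\infty$, and $L\sqrt{\lambda_2}e^{-u_k^2/2}/(2\pi)\to x_k$ for $k=1,2$, then the process stays in $[-u_1,u_2]$ on $[0,L]$ with probability tending to $e^{-x_1-x_2}$. The process $t\mapsto\cX_n^0(ht)$ qualifies, with $\lambda_2=\|K_T'\|_{L^2}^2/\|K_T\|_{L^2}^2$. This proves the claim for a single interval. For several intervals, trim $h\ell^2$ from both ends of each $J_k$, which w.h.p.\ leaves \eqref{ext} unchanged. On the trimmed interval, restricting the stochastic integral to $J_k$ changes $\cX_n^0$ uniformly by $O_p(n^{-1})$, because $K_T$ and $K_T'$ decay exponentially. The restricted processes are independent, and the claim follows.

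By tightness, it suffices to consider subsequences along which $\theta_n\to\theta\in[0,\infty]$ and $\Xi_n\Rightarrow\Xi$. By Skorokhod's representation we may assume that $\Xi_n\to\Xi$ uniformly, almost surely, with these processes independent of $\mathbb B$.

\emph{Case $\theta<\infty$.} W.h.p.\ the maximum is attained in $I_n$. We condition on the slowly varying component, as Mittal and Ylvisaker (1975) did for strongly dependent Gaussian sequences. Up to negligible errors, the event $a_n(\cT_n'-d_n)\le u$ says that
\[
a_n\{\pm\cX_n^0(z)-d_n\}\le u\mp\theta_n\Xi_n(z)\quad\text{for all }z\in I_n\text{ and both signs}.
\]
Bound $\theta_n\Xi_n$ above and below by constants on each $J_k$, apply \eqref{ext}, and refine the partition. The conditional probability tends to $\exp\{-e^{-u}\int(e^{\theta\Xi}+e^{-\theta\Xi})\}$. This proves (i) and (ii). The comparison variable in Theorem \ref{t2} has the same continuous limit law, so the distribution functions are uniformly close.

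\emph{Case $\theta=\infty$.} Now $1/a_n=o(\sigma_n)$. By \eqref{ext} and the bound outside $I_n$,
\[
\cT_n'\le d_n+\sigma_n\sup|\Xi_n|+O_p(1/a_n).
\]
Conversely, take the $J_k$ on which $|\Xi_n|$ is maximal, and the extremum of $\cX_n^0$ there with the matching sign. This gives the reverse inequality, up to $\sigma_n$ times the largest oscillation of $\Xi_n$ on a $J_k$. Refining the partition proves (iii). Also
\[
\theta_n^{-1}\Big\{\cG+\log\int\cosh(\theta_n\Xi_n)\Big\}\to\sup|\Xi| .
\]
Here $\delta\to0$, so $\Var\Xi(z)\ge c$. The law of $\sup|\Xi|$ can have an atom only at the left end of its support (Tsirelson, 1975). That point is zero and has no mass. The common limit is thus continuous, which completes the proof of Theorem \ref{t2}.

The condition in (iv) is $\theta_n\to0$, so (i) gives sufficiency. If it fails, take a subsequence as above with $\theta>0$. Along it $\delta\to0$, so $\Xi\ne0$ almost surely. By convergence of types, it is enough to show that the limits in (ii) and (iii) are not Gumbel laws. The limit in (iii) is bounded below. In (ii), let $\Upsilon=\log\int\cosh(\theta\Xi)$. Then $Ee^\Upsilon<\infty$, so $\Pr(\cG+\Upsilon>u)\sim2e^{-u}Ee^\Upsilon$ as $u\to\infty$. A Gumbel law with this tail has the same variance as $\cG$, which would force $\Upsilon$ to be constant. But $\Upsilon>0$ almost surely, and it takes arbitrarily small values because zero lies in the support of $\Xi$.
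\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By \eqref{KT} and Plancherel's identity,
\[
\varrho_T=\frac{\|K_T\|_{L^2}^2}{\tau^2\|K\|_{L^2}^2}=\frac{\int k^2\{1-(2k-k^2)/T\}^{-2}}{\int k^2}\ge1+\frac{2(2\int k^3-\int k^4)}{T\int k^2},
\]
where we used $(1-x)^{-2}\ge1+2x$ for $x<1$. The threefold convolution $K^{*3}$ is symmetric and unimodal. Hence $0<\int k^4=2\pi\int K^{*3}K\le2\pi K^{*3}(0)=\int k^3$, and $\varrho_T>1$. The upper bound follows from $2k-k^2\le1$. By Theorem \ref{t3}(i), the supremum in the corollary equals $\varrho_T^{1/2}\cT_n=\varrho_T^{1/2}a_n+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We first show that
\begin{equation}\label{score}
\max_{z\in\cZ}\sum_i\{\sqrt{nh}\,\hat\psi_i(z)-\psi_i(z)\}^2=O_p(n^{-c}\lambda^2).
\end{equation}
Since $\hat V=W\hat V$, only $W\omega_z$ enters $\hat\psi_i$. By Lemmas \ref{weights} and \ref{beta},
\[
W\omega_z=\{W\phi_z-\tilde U\Phi^{-1}\chi(z)\}+e_z+e_z',\qquad\max_{z\in\cZ}|e'_{z,j}|\le O_p(\Lambda)\big(n^{-c}|\tilde U_j|+|\check X_j-\tilde U_j|\big),
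\]
where the $O_p(\Lambda)$ factor depends only on the covariates and not on $j$. In particular $\|W\omega_z\|=O_p(\Lambda)$ uniformly.

Lemma \ref{gauss} and \eqref{grid} give $\sup|\hat g-g|=O_p(\Lambda\sqrt{\ell/n})=O_p(n^{-c})$. Also $\max_j|\tilde X_j|\,|\hat\beta-\beta|=O_p(n^{1/q-1/2})$. Hence $\|\hat V-\tilde V\|_\infty=O_p(n^{-c})$, and we may replace $\hat V$ by $\tilde V$ in \eqref{score}. The term in braces then produces exactly $\psi_i(z)$. Conditionally on the covariates, $e_z$ contributes $O_p(n^{-c}\lambda^2)$ by Lemma \ref{clt}(a). So does $e_z'$, by Markov's inequality applied to its envelope. This proves \eqref{score}.

By \eqref{score}, Lemma \ref{clt}(a), Lemma \ref{gauss}(b) and Cauchy--Schwarz, $nh\sum_i\hat\psi_i(z)\hat\psi_i(z')$ is within $O_p(n^{-c}\lambda^2)$ of the covariance of $\cY_n$, uniformly on $\cZ^2$. In particular $nh\,\se^2/v_n^2=1+O_p(n^{-c})$ on $\cZ$.

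Let $F_n$ be the distribution function of $\max_\cZ|\cY_n|/v_n$, which is continuous. By \eqref{grid}, passing from $\cZ$ to $[0,1]$ changes $\cT^*$ and $\sup|\hat g-g|/\se$ by $O_p(n^{-1})$. Lemma \ref{clt}(c) shows that the conditional distribution function of $\cT^*$ is uniformly within $o_p(1)$ of $F_n$. Lemmas \ref{gauss}(c) and \ref{clt}(c) show that the distribution function of $\sup|\hat g-g|/\se$ is uniformly within $o(1)$ of $F_n$. For each small $b>0$, $\hat c_\alpha$ thus lies w.h.p.\ between the $1-\alpha-b$ and $1-\alpha+b$ quantiles of $F_n$. The coverage statement follows.

Finally, $\max_\cZ|\cY_n|=O_p(\sqrt\ell+\sigma_n)$ by tightness of $\Xi_n$. So $\hat c_\alpha=O_p((\sqrt\ell+\sigma_n)/\lambda)$, while $\sup\se=O_p(\lambda/\sqrt{nh})$. Their product has the stated order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Compare the model in which $g$ and the fixed effects vanish with the model having
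\[
g_1(z)=\frac b{\delta\sqrt n}\Big(z-\int xf(x)\,dx\Big)
\]
and fixed effects vector $\ip{g_1}1-Hg_1$. These effects sum to zero. Given the covariates, the two mean vectors of $Y$ differ by $Wg_1+\ip{g_1}1$. The expected squared Euclidean norm of this difference is at most $Cb^2(n\delta^2)^{-1}(n\delta^2+1)\le Cb^2$. By Pinsker's inequality, the two laws are within $Cb$ in total variation. Under the first law the band therefore contains both $0$ and $g_1$ with probability at least $1-2\alpha-Cb$. Since $\sup|g_1|\ge b/(2\delta\sqrt n)$, the result follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BL} Baltagi, B.H. and Li, D. (2002). Series estimation of partially linear panel data models with fixed effects. \emph{Ann. Econ. Finance} 3, 103--116.
\bibitem{BR} Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1, 1071--1095.
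\bibitem{CCK14} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.
\bibitem{CCK17} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\bibitem{CCKK} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem{DMS} Demko, S., Moss, W.F. and Smith, P.W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
\bibitem{FZ} Fan, J. and Zhang, W. (2000). Simultaneous confidence bands and hypothesis testing in varying-coefficient models. \emph{Scand. J. Statist.} 27, 715--731.
\bibitem{GP} Graham, B.S. and Powell, J.L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.
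\bibitem{HHM} Hahn, J., Ham, J.C. and Moon, H.R. (2011). The Hausman test and weak instruments. \emph{J. Econometrics} 160, 289--299.
\bibitem{HCL} Henderson, D.J., Carroll, R.J. and Li, Q. (2008). Nonparametric estimation and testing of fixed effects panel data models. \emph{J. Econometrics} 144, 257--275.
\bibitem{JW} Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560.
\bibitem{Ko} Korolev, I. (2026). Estimating semiparametric and nonparametric fixed effects panel data models with mgcv. arXiv:2606.12739.
\bibitem{LLR} Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\bibitem{LPT} Li, G., Peng, H. and Tong, T. (2013). Simultaneous confidence band for nonparametric fixed effects panel data models. \emph{Econom. Lett.} 119, 229--232.
\bibitem{MY} Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
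\bibitem{PS} Pinelis, I.F. and Sakhanenko, A.I. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30, 143--148.
\bibitem{SS} Spielman, D.A. and Srivastava, N. (2011). Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 1913--1926.
\bibitem{SU} Su, L. and Ullah, A. (2006). Profile likelihood estimation of partially linear panel data models with fixed effects. \emph{Econom. Lett.} 92, 75--81.
\bibitem{Tr} Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem{Ts} Tsirelson, B.S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.
\bibitem{YYL} Yang, X., Yang, S. and Li, G. (2017). Simultaneous confidence band for partially linear panel data models with fixed effects. arXiv:1701.05647.
\end{thebibliography}

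\end{document}
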